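# EXACT WORST-CASE GROWTH OF THE RESIDUALS OF AN EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

*We study the extragradient algorithm of Yao, Postolache and Yao, with constant Ishikawa weights, when the variational inequality and the fixed point problem are both solvable and their solution sets lie at distance $\eta$. The residuals are asymptotically $O(\eta)$ in quadratic mean. Nevertheless, for every $\eta>0$ there are a problem in $\ell_2$ and an initial point for which they are unbounded. We determine the worst-case order of their peaks for every vanishing sequence of anchoring weights. For the weights $1/(n+2)$ it is $\eta\sqrt n$. This order can be reached only if the line search changes the step size infinitely often.*

**Keywords:** Extragradient algorithm, line search, inconsistent problem, variational inequality, pseudocontraction.

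**MSC2020:** 47H05, 47H10, 47J25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $A\colon C\to H$, write $VI(C,A)$ for the set of solutions of the problem

$$\text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge 0 \text{ for all } x\in C. \tag{1}$$

Given $S\colon C\to C$, write $\mathrm{Fix}(S)$ for its fixed point set. We work under the following assumptions:

(i) $A$ is monotone and $\kappa$-Lipschitz;

(ii) $S$ is pseudocontractive and $L$-Lipschitz, with $L\ge1$;

(iii) $VI(C,A)\ne\emptyset$ and $\mathrm{Fix}(S)\neq\emptyset$.

The classical methods for (1) are the extragradient algorithm of Korpelevich [8] and its modification by Tseng [16], one step of which reads

$$y_n=\mathrm{proj}_C[x_n-t_nAx_n],\qquad z_n=\mathrm{proj}_C[y_n-t_n(Ay_n-Ax_n)]. \tag{2}$$

When $\kappa$ is unknown, $t_n$ is found by an Armijo-type search. Yao, Postolache and Yao [17] combined (2) with a viscosity step of Marino–Xu type [10] and an Ishikawa step [6] for $S$. They obtained strong convergence when $VI(C,A)\cap\mathrm{Fix}(S)\neq\emptyset$.

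**Remark 1.1.** The last hypothesis is difficult to verify, and an arbitrarily small error in the data can destroy it.

It is therefore natural to ask whether the algorithm almost solves both problems when they almost have a common solution. Let $\mu>0$ be the first trial step of the search, and put

$$\eta=\mathrm{dist}\big(VI(C,A),\mathrm{Fix}(S)\big),\qquad R(x)=\|x-\mathrm{proj}_C[x-\mu Ax]\|+\|x-Sx\|. \tag{3}$$

*Is the residual $R(x_n)$ eventually small when $\eta$ is small?*

Known results on inconsistent problems suggest that it is. For alternating projections onto two closed convex sets, the distance from each iterate to the other set tends to the distance between the sets, even if the iterates are unbounded (Bauschke and Borwein [2]). A composition of averaged operators, each having a fixed point, has minimal displacement zero (Bauschke [1] for projections, Bauschke and Moursi [3] in general). Boundedness of products of relaxed projections with varying parameters is studied in [11, 4, 13]. In stochastic optimization, adaptive steps can bias the limit [12], and extragradient iterates can diverge when only the mean operator is assumed monotone [18]. We know of no earlier result on the growth of the residuals when each of the two problems is monotone and solvable.

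The purpose of this paper is to show that the answer is negative and to measure the failure. For anchoring weights $\alpha_n\to0$, define

$$m_0=0,\qquad m_{n+1}=(1-\alpha_n)m_n+1,\qquad M_n=\max_{k\le n}m_k . \tag{4}$$

Then $M_n\to\infty$. For $\alpha_n=1/(n+2)$ one has $M_n=n(n+3)/(2n+2)$. With constant Ishikawa weights, we prove the following.

- The bound $\limsup R(x_n)/\sqrt{M_n}\le K\eta$ always holds. The left side is zero if the step size is eventually constant (Theorem 3.1).
- For every admissible choice of the parameters and every $\eta>0$, there is a single run in $\ell_2$ with $\limsup R(x_n)/\sqrt{M_n}\ge c\eta$. Here $A$ is inverse strongly monotone, $S$ is linear and firmly nonexpansive, and both problems have unique solutions (Theorem 3.2).
- For such data, $\limsup R(x_n)/\eta$ can be arbitrarily large already in $\mathbb R^6$ (Theorem 3.3).

In the examples, the inconsistency slowly stores energy in directions that the residual barely detects. The line search then moves this energy to a direction where the residual is large. The transfer through a ladder of scales is inspired by Tao's energy cascade [15] and by the steering of vectors with products of projections in [7]. No result of those two papers is used.

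## 2. Preliminaries

An operator $A$ is *$\nu$-inverse strongly monotone* if $\langle Ax-Ax',x-x'\rangle\ge\nu\|Ax-Ax'\|^2$ for all $x,x'$. It is then monotone and $1/\nu$-Lipschitz. An operator $S$ is *pseudocontractive* if $I-S$ is monotone, and *firmly nonexpansive* if $I-S$ is $1$-inverse strongly monotone. The projection satisfies

$$\langle x-\mathrm{proj}_C[x],\,y-\mathrm{proj}_C[x]\rangle\le0\qquad(x\in H,\ y\in C). \tag{5}$$

Fix $\tau\in(0,1)$ and $0<\beta\le\delta<1/(1+\sqrt{1+L^2})$. For $x,u\in C$ and $t>0$, put $y=\mathrm{proj}_C[x-tAx]$ and

$$T_tx=\mathrm{proj}_C[y-t(Ay-Ax)],\qquad Uu=(1-\beta)u+\beta S[(1-\delta)u+\delta Su]. \tag{6}$$

We call $t$ *admissible at $x$* if

$$t\|Ax-Ay\|\le\tau\|x-y\|. \tag{7}$$

**Lemma 2.1** ([5]). *If $x\in C$, $a\in H$ and $0<t\le\mu$, then*
$$\|x-\mathrm{proj}_C[x-\mu a]\|\le(\mu/t)\|x-\mathrm{proj}_C[x-ta]\|.$$

The next lemma is a two-point form of the usual descent estimates; compare [14, 16, 17]. The symbol $\Delta$ denotes the difference between an unprimed quantity and its primed counterpart.

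**Lemma 2.2.** *There are $c_0,K_0>0$, depending only on $\tau,\beta,\delta,L$, with the following property. If $t$ is admissible at $x$ and $x'$, and $u,u'\in C$, then*

$$\|T_tx-T_tx'\|^2\le\|x-x'\|^2-c_0\|x-y\|^2+K_0\|x'-y'\|^2, \tag{8}$$

$$\|Uu-Uu'\|^2\le\|u-u'\|^2-c_0\|u-Su\|^2+K_0\|u'-Su'\|^2. \tag{9}$$

*Moreover, $\|T_tx-x\|\le2\|x-y\|$ and $\|Uu-u\|\le2\|u-Su\|$.*

*Proof.* For (8), put $z=y-t(Ay-Ax)$, $a=x-y$ and $e=z-y$, so that $\|e\|\le\tau\|a\|$. Since $x-z=(x-tAx-y)+tAy$, inequality (5) and monotonicity give $\langle\Delta x-\Delta z,\Delta y\rangle\ge0$. Hence

$$\|T_tx-T_tx'\|^2\le\|\Delta z\|^2\le\|\Delta x\|^2-Q(\Delta a,\Delta e),\qquad Q(a,e)=\|a\|^2-\|e\|^2 ,$$

and $Q(a,e)\ge(1-\tau^2)\|a\|^2$.

For (9), put $a=u-Su$, $v=u-\delta a$ and $e=Su-Sv$. Then $\|e\|\le L\delta\|a\|$, $Uu=u-\beta(a+e)$ and $v-Sv=(1-\delta)a+e$. Monotonicity of $I-S$ at $u,u'$ and at $v,v'$ gives

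$$\langle\Delta a+\Delta e,\Delta u\rangle\ge\delta\langle(1-\delta)\Delta a+\Delta e,\Delta a\rangle .$$

Hence $\|Uu-Uu'\|^2\le\|\Delta u\|^2-Q(\Delta a,\Delta e)$, where now

$$Q(a,e)=\beta(\delta-\beta)\|a+e\|^2+\beta\delta\big((1-2\delta)\|a\|^2-\|e\|^2\big).$$

Here $Q(a,e)\ge\beta\delta(1-2\delta-L^2\delta^2)\|a\|^2$, and the coefficient is positive.

In both cases $Q$ is a bounded quadratic form, $\|e\|\le\|a\|$ and $\|e'\|\le\|a'\|$. Thus $Q(\Delta a,\Delta e)\ge Q(a,e)-K(\|a\|\|a'\|+\|a'\|^2)$ for a constant $K$. Young's inequality yields (8) and (9). The last two bounds follow from $\|e\|\le\|a\|$. □

**Lemma 2.3.** *Let $\alpha_n\in[0,1)$ and $\alpha_n\to0$. Then $m_n\to\infty$. If $a\in(0,1]$, $d,K\ge0$ and $E_{n+1}\le(1-a\alpha_n)E_n+K\alpha_n+d$ for $n\ge n_0$, then $E_n\le dM_n/a+O(1)$.*

*Proof.* If $\alpha_n\le\epsilon$ for large $n$, then $\liminf m_n\ge1/\epsilon$. This proves the first claim. The numbers $E_n'=E_n-dm_n$ satisfy

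$$E'_{n+1}\le(1-a\alpha_n)E'_n+\alpha_n\big(K+(1-a)dm_n\big).$$

By induction, $E_n'\le\max\{E'_{n_0},(K+(1-a)dM_n)/a\}$, which proves the second claim. □

## 3. Main results

Let $A$ and $S$ satisfy (i)–(iii). Let $B\colon H\to H$ be bounded and linear with $\langle Bx,x\rangle\ge\xi\|x\|^2$, and let $f\colon C\to H$ be a $\rho$-contraction. Fix $\mu,\gamma>0$ and $\lambda,\tau\in(0,1)$. We assume throughout that

(C1): $\alpha_n\in[0,1)$ and $\alpha_n\to0$;

(C2): $0<\beta\le\delta<1/(1+\sqrt{1+L^2})$;

(C3): $\gamma\rho<\xi$.

**Algorithm 3.1** ([17], with constant Ishikawa weights).

**Step 1.** *Choose $x_0\in C$ and put $n=0$.*

**Step 2.** *Let $t_n$ be the first of the numbers $\mu,\lambda\mu,\lambda^2\mu,\dots$ that is admissible at $x_n$. Compute $y_n$ and $z_n=T_{t_n}x_n$ by (2).*

**Step 3.** *Compute*

$$u_n=\mathrm{proj}_C[\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n],\qquad x_{n+1}=Uu_n. \tag{10}$$

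*Increase $n$ by one and go to Step 2.*

**Remark 3.1.** Every $t\le\tau/\kappa$ is admissible, so $t_n\ge\min\{\mu,\lambda\tau/\kappa\}$. Condition (C1) covers all anchoring weights allowed in [17]. It also covers $\alpha_n\equiv0$, for which $M_n=n$.

We begin with the upper bounds.

**Theorem 3.1.** *There is a constant $K$, depending only on $\kappa,L,\mu,\lambda,\tau,\beta,\delta$ and $\xi-\gamma\rho$, such that Algorithm 3.1 satisfies:*

(a) $\displaystyle\limsup_{N\to\infty}\frac1N\sum_{n<N}R(x_n)^2\le K^2\eta^2$;

(b) $\displaystyle\limsup_{n\to\infty}R(x_n)/\sqrt{M_n}\le K\eta$;

(c) *if $\{t_n\}$ is eventually constant, then $R(x_n)/\sqrt{M_n}\to0$.*

*Proof.* Fix $p\in VI(C,A)$ and $q\in\mathrm{Fix}(S)$. Put

$$d=\|p-q\|,\qquad E_n=\|x_n-p\|^2,\qquad r_n^2=\|x_n-y_n\|^2+\|u_n-Su_n\|^2 .$$

Constants hidden in $O(\cdot)$ may depend on all the data. By (8) with $x'=p$,

$$\|z_n-p\|^2\le E_n-c_0\|x_n-y_n\|^2.$$

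By (9) with $u'=q$,

$$\begin{aligned}E_{n+1}-\|u_n-p\|^2&=\|x_{n+1}-q\|^2-\|u_n-q\|^2+2\langle x_{n+1}-u_n,q-p\rangle\\&\le-\tfrac{c_0}{2}\|u_n-Su_n\|^2+8d^2/c_0 .\end{aligned}$$

Put $a=\min\{1,(\xi-\gamma\rho)/3\}$ and $\xi'=\gamma\rho+2a<\xi$. Since $\|I-\alpha B\|^2\le1-2\alpha\xi+\alpha^2\|B\|^2$, for large $n$ we have $\|I-\alpha_nB\|\le1-\alpha_n\xi'$ and $\alpha_n\xi'\le1/2$. Then

$$\|u_n-p\|\le(1-\alpha_n\xi')\|z_n-p\|+\alpha_n\gamma\rho\|x_n-p\|+2a\alpha_n\frac{\|\gamma f(p)-Bp\|}{2a}.$$

The right side is a convex combination. Squaring it and using the two preceding estimates, we obtain

$$E_{n+1}\le(1-2a\alpha_n)E_n-\tfrac{c_0}2r_n^2+8d^2/c_0+O(\alpha_n). \tag{11}$$

Next, $\|u_n-z_n\|\le\alpha_n\|\gamma f(x_n)-Bz_n\|$ and $\|x_n-Sx_n\|\le\|u_n-Su_n\|+(1+L)\|x_n-u_n\|$. With Lemmas 2.1 and 2.2 and Remark 3.1, this gives

$$\|u_n-z_n\|=O\big(\alpha_n(1+\sqrt{E_n})\big),\qquad R(x_n)\le K_1r_n+O\big(\alpha_n(1+\sqrt{E_n})\big). \tag{12}$$

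As $\alpha_n\to0$, it follows from (11) and (12) that, for large $n$,

$$E_{n+1}\le(1-a\alpha_n)E_n-c_1\big(r_n^2+R(x_n)^2\big)+8d^2/c_0+O(\alpha_n). \tag{13}$$

The constants $K_1,c_1>0$ depend only on the quantities listed in the theorem.

Summing (13) gives (a) with $d$ in place of $\eta$. Lemma 2.3 gives $E_n\le8d^2M_n/(ac_0)+O(1)$, and (13) gives $c_1R(x_n)^2\le E_n+O(1)$. This proves (b) with $d$ in place of $\eta$. Taking the infimum over $p$ and $q$ completes both parts.

For (c), by (12) it suffices to show that $r_n^2/M_n\to0$. Suppose that this ratio stays away from zero along a sequence $N_i\to\infty$. For every fixed $J$, (13) gives

$$c_1\sum_{k=0}^Jr_{N_i-k}^2\le E_{N_i-J}+O(J+1).$$

Since $E_n=O(M_n)$, a diagonal argument allows us to assume that $r^2_{N_i-k}/M_{N_i}\to\varrho_k$ for each $k\ge0$, with $\varrho_0>0$ and $\sum\varrho_k<\infty$.

Fix $l\ge1$. For $n=N_i-k$ with $k$ fixed, Lemma 2.2 and (12) give $\|x_{n+1}-x_n\|\le4r_n+o(\sqrt{M_{N_i}})$. Because $t_n=t_{n-l}$, they also give

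$$\|x_{n+1}-x_{n+1-l}\|^2\le\|x_n-x_{n-l}\|^2-c_0r_n^2+K_0r_{n-l}^2+o(M_{N_i}).$$

Sum over $0\le k\le J$, divide by $M_{N_i}$ and let $i\to\infty$. We get

$$c_0\varrho_0\le K_0\sum_{k\ge l}\varrho_k+16\Big(\sum_{k=J+1}^{J+l}\sqrt{\varrho_k}\Big)^2 .$$

Letting first $J\to\infty$ and then $l\to\infty$ yields $\varrho_0=0$, a contradiction. □

We now show that (b) is sharp within a very restricted class. Say that the data are *of type $\eta$* if:

- $C=H$, $B=I$, $f=0$ and $\|x_0\|\le\eta$;
- $A$ is $\lambda\mu/8$-inverse strongly monotone and has exactly one zero, of norm $\eta$;
- $S$ is linear and firmly nonexpansive, and $\mathrm{Fix}(S)=\{0\}$.

From here until the end of Proposition 3.1, $K$ denotes positive constants that depend only on $\mu,\lambda,\tau,\beta,\delta$ and may change from line to line. We take $\varepsilon>0$ sufficiently small in terms of these five numbers, with $\pi/(2\varepsilon^3)$ an integer. Put

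$$\omega=\varepsilon^2,\qquad\sigma=\varepsilon^{1/4},\qquad b=\beta(1+\delta).$$

Let $\mathcal J$ be $\{1\}$ or $\{1,2,\dots\}$. Let $X$ be the Hilbert space with orthonormal basis

$$e_*,\qquad g_0,\qquad e_{j,k}\quad(j\in\mathcal J,\ 0\le k\le k_j).$$

We call $e_{j,0},\dots,e_{j,k_j}$ the $j$th *chain* and write $g_j=e_{j,0}$. Energy will be stored in $g_j$ and then moved along the chain. The $e_*$-coordinate will serve as a clock.

The integers $k_j\ge1$ and the following weights will be specified in the proofs of the theorems:

$$0<\omega_{j,0}\le\dots\le\omega_{j,k_j}\le\omega,\qquad\frac{\pi}{2\varepsilon\omega_{j,k}}\in\mathbb N,\qquad 0<\theta_j\le\theta_0=\omega .$$

Let $W$ be the diagonal operator with $We_*=\omega e_*$, $Wg_0=\omega g_0$ and $We_{j,k}=\omega_{j,k}e_{j,k}$. Put $\varphi_j(x)=\theta_j\langle x,g_j\rangle$ for $j\in\{0\}\cup\mathcal J$, and $\varphi_j=0$ for all other integers $j$. Define

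$$Dx=\sum_{j\in\{0\}\cup\mathcal J}\theta_j\big(\varphi_j(x)-\varphi_{j-1}(x)\big)g_j .$$

The adjoint $D^*$ is given by the same formula with $\varphi_{j+1}$ in place of $\varphi_{j-1}$, and

$$\langle Dx,x\rangle=\tfrac12\sum_{j\in\mathbb Z}\big(\varphi_j(x)-\varphi_{j-1}(x)\big)^2. \tag{14}$$

Thus $|x|=(\|Wx\|^2+\langle Dx,x\rangle)^{1/2}$ is a norm on $X$. It satisfies $|x|\le2\omega\|x\|$ and $\|Dx\|,\|D^*x\|\le2\omega|x|$.

For $0\le k<k_j$, let $J_{j,k}$ map $e_{j,k}$ to $e_{j,k+1}$, map $e_{j,k+1}$ to $-e_{j,k}$, and annihilate the other basis vectors. Put

$$G_\mu=\varepsilon\sum_{j}\sum_{k\text{ odd}}\omega_{j,k}J_{j,k},\qquad G_{\lambda\mu}=\varepsilon\sum_j\sum_{k\text{ even}}\omega_{j,k}J_{j,k}.$$

Below, $t$ always belongs to $\{\mu,\lambda\mu\}$. Each $G_t$ is skew-adjoint, its summands act on orthogonal planes, and $\|G_tx\|\le\varepsilon\|Wx\|$. Define

$$P=W^2-\frac{G_\mu-G_{\lambda\mu}}{(1-\lambda)\mu},\qquad F=W^2+D+\frac{\lambda G_\mu-G_{\lambda\mu}}{(1-\lambda)b}. \tag{15}$$

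Then $tP+bF=(t+b)W^2+bD-G_t$, $\langle Px,x\rangle=\|Wx\|^2$ and $\langle Fx,x\rangle=|x|^2$. Moreover,

$$\|Px\|,\|P^*x\|\le K\varepsilon\|Wx\|,\qquad\|Fx\|,\|F^*x\|\le K\varepsilon|x|. \tag{16}$$

In particular, $P$ and $F$ are injective and have norm at most $K\varepsilon^3\le1$.

Consider the affine maps

$$\Phi_t(x)=(I-bF+\beta\delta F^2)\big(x-(tP-t^2P^2)(x-g_0)\big). \tag{17}$$

Since $Pg_0=\omega^2g_0$, expanding (17) gives

$$\Phi_t(x)=x+G_tx-(t+b)W^2x-bDx+t\omega^2g_0+\mathcal R_t(x). \tag{18}$$

Here $\mathcal R_t(x)$ is a linear combination of products of two to four factors $P$ or $F$, applied to $x$ or $g_0$. Using (16) for the first and last factors, we get, for all $x,v\in X$,

$$|\langle\mathcal R_t(x),v\rangle|\le K\varepsilon^2(|x|+\omega)\,|v|,\qquad\|\Phi_t(x)-x\|\le K\varepsilon(|x|+\omega). \tag{19}$$

A *control* is any sequence $\{t_n\}\subset\{\mu,\lambda\mu\}$. It generates the sequence

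$$w_0=\omega e_*,\qquad w_{n+1}=(1-\alpha_n)\Phi_{t_n}(w_n). \tag{20}$$

The first lemma says that the line search can be made to produce any control.

**Lemma 3.1.** *Let $H=X\times\mathbb R$, $S(x,s)=(x-Fx,0)$ and $x_0=(w_0,0)$. For every control there is an operator $A$, with first component $P(x-g_0)$, such that the data are of type $1$, Algorithm 3.1 selects the steps $t_n$, and $x_n=(w_n,0)$ for all $n$.*

*Proof.* By (16), $\|Fx\|^2\le\langle Fx,x\rangle$. Hence $S$ is firmly nonexpansive, and $\mathrm{Fix}(S)=\{0\}$ because $F$ is injective. Define

$$h_t(x)=\left(\frac{\tau^2\|P(x-g_0)\|^2-t^2\|P^2(x-g_0)\|^2}{1-\tau^2}\right)^{1/2}.$$

We may assume that $\mu\|P\|\le\tau/2$. Then $h_t(x)$ is a norm of $x-g_0$ lying between $\frac\tau2\|P(x-g_0)\|$ and $K\|P(x-g_0)\|$. Also, $h_\mu(x)<h_{\lambda\mu}(x)$ for $x\ne g_0$.

The numbers $\chi_n=\langle w_n,e_*\rangle$ satisfy

$$\chi_{n+1}=(1-\alpha_n)(1-b\omega^2+\beta\delta\omega^4)(1-t_n\omega^2+t_n^2\omega^4)\chi_n .$$

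They are therefore positive and decrease strictly to $0$. In particular, $w_n\ne g_0$. Choose values $\psi(\chi_n)$ such that

$$\psi(\chi_n)<0\ \text{ if }t_n=\mu,\qquad 0<\psi(\chi_n)<h_{\lambda\mu}(w_n)-h_\mu(w_n)\ \text{ if }t_n=\lambda\mu .$$

We also require $|\psi(\chi_n)|\le\frac12\omega^3\min_{i\ne n}|\chi_n-\chi_i|$. Extend $\psi$ affinely between consecutive points $\chi_n$, by a constant on $[\chi_0,\infty)$, and by zero on $(-\infty,0]$. Then $\psi$ is $\omega^3$-Lipschitz.

Put $h(x)=h_\mu(x)+\psi(\langle x,e_*\rangle)$. Since $\omega^2|\langle x,e_*\rangle|\le\|Px\|$ for all $x$, we have

$$h(g_0)=0,\qquad h(x)\ge\tfrac\tau4\|P(x-g_0)\|,\qquad|h(x)-h(x')|\le K\|P(x-x')\|. \tag{21}$$

With $\varsigma_1=\lambda\mu/2$ and $\varsigma_2=2\mu$, define

$$A(x,s)=\big(P(x-g_0),\,a_1+a_2\big),\quad a_1=\max\{0,h(x)+s/\varsigma_1\},\quad a_2=\min\{0,h(x)+s/\varsigma_2\}.$$

The only zero of $A$ is $(g_0,0)$. For any two arguments, $(\Delta a_i)^2\le\Delta a_i(\Delta h+\Delta s/\varsigma_i)$, and so $\Delta a_i\,\Delta s\ge\frac{\varsigma_i}2\big((\Delta a_i)^2-(\Delta h)^2\big)$. By (21) and (16), for small $\varepsilon$,

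$$\langle\Delta A,(\Delta x,\Delta s)\rangle\ge\|W\Delta x\|^2-K\|P\Delta x\|^2+\tfrac{\varsigma_1}4(\Delta a_1+\Delta a_2)^2\ge\tfrac{\lambda\mu}8\|\Delta A\|^2 .$$

It remains to compute one iteration. We have $A(x,0)=(P(x-g_0),h(x))$. The trial point for the step $t$ is $y=(x',-th(x))$, where $x'=x-tP(x-g_0)$. By (21),

$$|h(x')-h(x)|\le K\|P\|\,\|P(x-g_0)\|\le h(x)/2 .$$

Since $t/\varsigma_1\ge2$ and $t/\varsigma_2\le1/2$, both $a_1$ and $a_2$ vanish at $y$. Therefore, for every $x\in X$,

$$T_t(x,0)=(x,0)-tAy=\big(x-(tP-t^2P^2)(x-g_0),\,0\big). \tag{22}$$

The test (7) at $(x,0)$ becomes

$$t^2\|P^2(x-g_0)\|^2+h(x)^2\le\tau^2\big(\|P(x-g_0)\|^2+h(x)^2\big),$$

which is equivalent to $h(x)\le h_t(x)$. By the choice of $\psi$, the search at $(w_n,0)$ returns $t_n$. Finally, $u_n=(1-\alpha_n)z_n$ and $U(x,0)=((I-bF+\beta\delta F^2)x,0)$. The claim follows by induction. □

We now analyse (20). Write $\Pi_{n,N}=\prod_{i=n}^{N-1}(1-\alpha_i)$, so that $m_N=\sum_{n<N}\Pi_{n+1,N}$.

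**Lemma 3.2.** *For all $x,x'\in X$,*

$$\|\Phi_t(x)\|^2\le\|x\|^2-b|x|^2+K\omega^2, \tag{23}$$

$$\|\Phi_t(x)-\Phi_t(x')\|^2\le\|x-x'\|^2-b|x-x'|^2. \tag{24}$$

*For every control, all $n_0\le N$ and all vectors $v_n\in X$,*

$$\|w_N\|^2+b\sum_{n=n_0}^{N-1}\Pi_{n,N}|w_n|^2\le\|w_{n_0}\|^2+K\omega^2\sum_{n=n_0}^{N-1}\Pi_{n+1,N}, \tag{25}$$

$$\langle w_N,v_N\rangle=\Pi_{n_0,N}\langle w_{n_0},v_{n_0}\rangle+\sum_{n=n_0}^{N-1}\Pi_{n,N}\big[\langle\Phi_{t_n}(w_n),v_{n+1}\rangle-\langle w_n,v_n\rangle\big]. \tag{26}$$

*Proof.* By (18), (19) and $\omega|\langle g_0,x\rangle|\le|x|$,

$$\|\Phi_t(x)\|^2\le\|x\|^2-2b|x|^2+2\mu\omega|x|+K\varepsilon^2(|x|+\omega)^2 .$$

This gives (23) for small $\varepsilon$. The same computation for the linear part of $\Phi_t$ has no terms coming from $g_0$ and gives (24). By (23),

$$\|w_{n+1}\|^2\le(1-\alpha_n)\big(\|w_n\|^2-b|w_n|^2\big)+K\omega^2.$$

Multiplying by $\Pi_{n+1,N}$ and summing yields (25). The sum in (26) telescopes. □

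The next lemma describes how $g_j$ is charged while the step equals $\mu$. Put $c_*=\mu b/(\mu+2b)$.

**Lemma 3.3.** *Suppose that $\sum_{j\in\mathcal J}\omega_{j,0}/\theta_j\le\sigma$. For $j\in\mathcal J$, let*

$$\zeta_j=\frac{c_*}{\mu\omega}\,g_0+\sum_{i=1}^j\frac{g_i}{\theta_i}.$$

*Then, for all $x\in X$,*

$$\langle\Phi_\mu(x)-x,\zeta_j\rangle\ge c_*\omega-b\varphi_j(x)-K\sigma(|x|+\omega).$$

*Proof.* Put $a=c_*/\mu\in(0,1)$ and $\zeta'=\sum_{i=1}^jg_i/\theta_i$. Then $\|W\zeta'\|\le\sigma$ and $G_\mu\zeta_j=0$, and (14) gives $|\zeta_j|\le3$. Moreover,

$$\langle W^2x,\zeta_j\rangle=a\varphi_0(x)+\langle Wx,W\zeta'\rangle,\qquad\langle Dx,\zeta_j\rangle=(a-1)\varphi_0(x)+\varphi_j(x).$$

Since $(\mu+b)a+b(a-1)=0$, the terms with $\varphi_0$ cancel in (18), leaving

$$\langle\Phi_\mu(x)-x,\zeta_j\rangle=c_*\omega-b\varphi_j(x)-(\mu+b)\langle Wx,W\zeta'\rangle+\langle\mathcal R_\mu(x),\zeta_j\rangle .$$

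Now apply (19). □

A *burst of depth $\bar k\le k_j$ on chain $j$* is a block of the control made of consecutive stages $k=0,\dots,\bar k-1$. Stage $k$ consists of $\pi/(2\varepsilon\omega_{j,k})$ steps, equal to $\lambda\mu$ if $k$ is even and to $\mu$ if $k$ is odd.

**Lemma 3.4.** *Let such a burst occupy the times $N'\le n<N$, and put $\ell=N-N'$. If*

$$\sum_{k<\bar k}\frac{\omega_{j,k+1}^2}{\omega_{j,k}}\le4\omega\qquad\text{and}\qquad\theta_j^2\ell\le\varepsilon,$$

*then*

$$\langle w_N,e_{j,\bar k}\rangle\ge\Pi_{N',N}\langle w_{N'},g_j\rangle-K\sigma^2\big(\|w_{N'}\|+\omega\sqrt\ell\big).$$

*Proof.* Put $v_{N'}=g_j$ and $v_{n+1}=\exp(G_{t_n})v_n$. During stage $k$, this unit vector turns from $e_{j,k}$ to $e_{j,k+1}$, by the angle $\nu_n=\varepsilon\omega_{j,k}$ at each step. Hence $v_N=e_{j,\bar k}$. During stage $k$ we also have $|v_{n+1}|^2\le\omega_{j,k+1}^2+\theta_j^2$. The hypotheses give

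$$\sum_{n=N'}^{N-1}|v_{n+1}|^2\le K\varepsilon,\qquad\sum_{n=N'}^{N-1}\nu_n^2\le K\varepsilon .$$

For $v$ in the span of the chain, (14) gives $\langle Dv,v\rangle=\varphi_j(v)^2$. Consequently,

$$|\langle Dx,v\rangle|=|\varphi_j(x)-\varphi_{j-1}(x)|\,|\varphi_j(v)|\le2|x|\,|v| .$$

Furthermore,

$$\big|\langle x+G_{t_n}x,v_{n+1}\rangle-\langle x,v_n\rangle\big|=\big|\langle x,(I-G_{t_n}-\exp(-G_{t_n}))v_{n+1}\rangle\big|\le\nu_n^2\|x\| .$$

Since $v_{n+1}\perp g_0$, (18) and (19) show that the bracket in (26) has absolute value at most

$$\nu_n^2\|w_n\|+K(|w_n|+\omega)\,|v_{n+1}|.$$

Put $Z=\|w_{N'}\|+\omega\sqrt\ell$. By (25), $\|w_n\|\le KZ$ for $N'\le n\le N$, and $\sum_{n=N'}^{N-1}\Pi_{n,N}(|w_n|+\omega)^2\le KZ^2$. By the Cauchy–Schwarz inequality, the sum in (26) is at most $K\sqrt\varepsilon\,Z=K\sigma^2Z$ in absolute value. □

We can now prove the main result.

**Theorem 3.2.** *There is $c>0$, depending only on $\mu,\lambda,\tau,\beta,\delta$, with the following property. For every sequence $\{\alpha_n\}$ satisfying* (C1) *and every $\eta>0$, there are data of type $\eta$ in $\ell_2$ for which Algorithm 3.1 satisfies*

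$$\limsup_{n\to\infty}\frac{\min\{\|Ax_n\|,\ \|x_n-Sx_n\|\}}{\sqrt{M_n}}\ge c\,\eta .$$

*In particular, both residuals are unbounded.*

*Proof.* Replacing $A$ by $\eta A(\cdot/\eta)$ and $x_0$ by $\eta x_0$ multiplies all iterates by $\eta$. We may therefore assume that $\eta=1$.

Take $\mathcal J=\{1,2,\dots\}$ and, for a large integer $k_*$, put

$$k_j=2^jk_*,\qquad\omega_{j,k}=2^{k-k_j}\omega,\qquad\Lambda_j=3^{k_j},\qquad\theta_j=\sigma\Lambda_j^{-1/2}.$$

A burst of depth $k_j$ on chain $j$ has length $\ell_j\le\pi\varepsilon^{-3}2^{k_j}$ and satisfies the first hypothesis of Lemma 3.4. Let $N_j$ be the first $n$ with $m_n\ge\Lambda_j$, and put $N_0=\Lambda_0=0$. Note that $m_{n+1}\le m_n+1$. For large $k_*$ we have, for all $j\ge1$,

$$\theta_j\le\omega,\qquad\theta_j^2\ell_j\le\varepsilon,\qquad N_j-N_{j-1}\ge\Lambda_j-\Lambda_{j-1}-1>\ell_j,$$

and also

$$\sum_j\frac{\omega_{j,0}}{\theta_j}=\frac\omega\sigma\sum_j\Big(\frac{\sqrt3}2\Big)^{k_j}\le\sigma.$$

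Put $N_j'=N_j-\ell_j$. Let the control perform the burst of depth $k_j$ on chain $j$ during $N_j'\le n<N_j$, and let it equal $\mu$ at all other times. Take $A$ and $S$ from Lemma 3.1. Below, $o(\cdot)$ and $O(\cdot)$ refer to $j\to\infty$ with $\varepsilon$ fixed.

For $n\le N_j$ we have $m_n\le\Lambda_j+1$. Hence, by (25),

$$\|w_n\|^2+b\sum_{i<n}\Pi_{i,n}|w_i|^2\le K\omega^2\Lambda_j\qquad(n\le N_j). \tag{27}$$

Next, $\Lambda_j\le m_{N_j}\le\Pi_{N_j',N_j}m_{N_j'}+\ell_j$, while $m_{N_j'}<\Lambda_j$ and $\ell_j=o(\Lambda_j)$. Thus $\Pi_{N_j',N_j}\to1$ and $m_{N_j'}/\Lambda_j\to1$. Since $m_{N_{j-1}}=o(\Lambda_j)$, it follows that

$$\sum_{n=N_{j-1}}^{N_j'-1}\Pi_{n,N_j'}=m_{N_j'}-\Pi_{N_{j-1},N_j'}m_{N_{j-1}}+O(1)=(1+o(1))\Lambda_j . \tag{28}$$

Apply (26) from $N_{j-1}$ to $N_j'$ with $v_n\equiv\zeta_j$, and estimate each bracket by Lemma 3.3. The initial term is $O(\sqrt{\Lambda_{j-1}\Lambda_j})=o(\Lambda_j)$. By (27), $\varphi_j(w_n)\le K\sigma\omega$. By (27), (28) and the Cauchy–Schwarz inequality, the sum of $\Pi_{n,N_j'}|w_n|$ over this interval is at most $K\omega\Lambda_j$ for large $j$. Therefore

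$$\langle w_{N_j'},\zeta_j\rangle\ge\big(c_*-K\sigma-o(1)\big)\omega\Lambda_j .$$

Since $\|\theta_j\zeta_j-g_j\|\to0$, multiplication by $\theta_j$ and (27) give

$$\langle w_{N_j'},g_j\rangle\ge\big(c_*\sigma-K\sigma^2-o(1)\big)\omega\sqrt{\Lambda_j}.$$

By Lemma 3.4 and (27), the same lower bound, with a larger $K$, holds for $\langle w_{N_j},e_{j,k_j}\rangle$. As $\varepsilon$ is small, we conclude that for large $j$

$$\langle w_{N_j},e_{j,k_j}\rangle\ge\tfrac12c_*\sigma\omega\sqrt{\Lambda_j}.$$

Write $w=w_{N_j}$. Both $\langle Pw,w\rangle$ and $\langle Fw,w\rangle$ are at least $\|Ww\|^2\ge\omega^2\langle w,e_{j,k_j}\rangle^2$. Dividing by $\|w\|\le K\omega\sqrt{\Lambda_j}$, we obtain

$$\min\{\|Pw\|,\|Fw\|\}\ge K^{-1}\sigma^2\omega^3\sqrt{\Lambda_j}.$$

Finally, $\|x_{N_j}-Sx_{N_j}\|=\|Fw\|$, $\|Ax_{N_j}\|\ge\|Pw\|-\omega^2$ and $M_{N_j}\le\Lambda_j+1$. The theorem follows with $c=K^{-1}\sigma^2\omega^3$. □

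No bound of the form $\limsup R(x_n)\le K\eta$ holds even in a fixed finite dimension.

**Theorem 3.3.** *For every sequence $\{\alpha_n\}$ satisfying* (C1) *and all $\eta,\Gamma>0$, there are data of type $\eta$ in $\mathbb R^6$ for which Algorithm 3.1 satisfies*

$$\limsup_{n\to\infty}\min\{\|Ax_n\|,\|x_n-Sx_n\|\}\ge\Gamma\eta .$$

*Proof.* Again let $\eta=1$. Take $\mathcal J=\{1\}$ and $k_1=2$, so that $\dim X=5$. For a large integer $r$, put

$$\omega_{1,0}=\omega/r^2,\qquad\omega_{1,1}=\omega_{1,2}=\omega/r,\qquad\theta_1=\omega_{1,0}/\sigma .$$

A burst of depth $1$ has length $\ell=\pi r^2/(2\varepsilon^3)$. For large $r$ we have $\theta_1\le\omega$, and the hypotheses of Lemmas 3.3 and 3.4 hold.

By (24), $\Phi_\mu$ is a strict contraction. Let $\bar w$ be its fixed point. By (23), $|\bar w|\le K\omega$, and hence $\|\bar w\|\le Kr^2$. Lemma 3.3 at $x=\bar w$ gives

$$\langle\bar w,g_1\rangle\ge(c_*-K\sigma)\sigma r^2/b .$$

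Since $\alpha_n\to0$, keeping the step $\mu$ from any time onwards makes $w_n$ converge to $\bar w$. We can therefore define a control as follows: keep the step $\mu$ until $\|w_n-\bar w\|\le1$ and $\Pi_{n,n+\ell}\ge1/2$, perform a burst of depth $1$, and repeat.

Let $N$ be the end of any burst. Since $\omega\sqrt\ell=O(r)$, Lemma 3.4 and (25) give, for small $\varepsilon$ and then large $r$,

$$\langle w_N,e_{1,1}\rangle\ge\frac{c_*\sigma}{4b}r^2,\qquad\|w_N\|\le Kr^2 .$$

By (15),

$$\langle Fw_N,e_{1,2}\rangle=\frac{\omega^2}{r^2}\langle w_N,e_{1,2}\rangle+\frac{\lambda\varepsilon\omega}{(1-\lambda)b\,r}\langle w_N,e_{1,1}\rangle .$$

The same formula holds for $\langle P(w_N-g_0),e_{1,2}\rangle$, with $\lambda/b$ replaced by $-1/\mu$. In both formulas the first term is bounded independently of $r$, while the second has absolute value at least a fixed positive multiple of $r$. It remains to take $r$ large and apply Lemma 3.1. □

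With the classical anchoring weights, the residuals in these examples stay of order $\eta$ once the search is switched off. The inequality $\langle\Phi(\tilde w_n)-\tilde w_n,\tilde w_n\rangle\ge0$ used below is familiar from the analysis of Halpern's iteration; see [9].

**Proposition 3.1.** *Take the data constructed in Theorem 3.2 or 3.3, and let $\alpha_n=1/(n+2)$. If the search in Step 2 is replaced by the constant step $\mu$, or by the constant step $\lambda\mu$, then $\sup_nR(x_n)\le K\eta$.*

*Proof.* Let $\eta=1$ and $\Phi=\Phi_t$. By (22), $x_n=(w_n,0)$, where $w_n$ is generated by the constant control $t$. Let $\tilde w_n$ satisfy the same recursion with $\tilde w_0=0$. By (24), $\|w_n-\tilde w_n\|\le\omega$.

Put $o_k=\Phi^k(0)$. Since $\Phi$ is affine,

$$\tilde w_n=\frac1{n+1}\sum_{k=1}^no_k,\qquad\Phi(\tilde w_n)-\tilde w_n=\frac{o_{n+1}}{n+1}.$$

From $\|o_{n+1}-o_k\|\le\|o_{n+1-k}\|$ we get $2\langle o_{n+1},o_k\rangle\ge\|o_k\|^2-\|o_{n+1-k}\|^2$. Summing over $1\le k\le n$ gives $\langle\Phi(\tilde w_n)-\tilde w_n,\tilde w_n\rangle\ge0$. Hence $\|\Phi(\tilde w_n)\|\ge\|\tilde w_n\|$, and (23) yields $|\tilde w_n|\le K\omega$. Thus $|w_n|\le K\omega$, and the claim follows from (16) and (21). □

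For general data, the peaks can be removed from the output without changing the iteration.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\hat x_N$ have the smallest residual among $x_N,\dots,x_{2N-1}$. Then $\limsup_{N\to\infty}R(\hat x_N)\le\sqrt2\,K\eta$, with $K$ as in that theorem.*

*Proof.* We have $R(\hat x_N)^2\le\frac1N\sum_{n<2N}R(x_n)^2$. Apply Theorem 3.1(a). □

## 4. Conclusion

With constant Ishikawa weights, a gap $\eta$ between the two nonempty solution sets costs Algorithm 3.1 only $O(\eta)$ in asymptotic quadratic mean. Individual residuals, however, can be of order $\eta\sqrt{M_n}$ infinitely often. This order is the largest possible, and attaining it requires infinitely many changes of the step size. Since our examples are unconstrained, they apply equally when Tseng's step is replaced by Korpelevich's.

We have not determined whether a single finite-dimensional problem can have unbounded residuals, or the exact worst-case growth for a constant step size.
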